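# The Sharp Modulus of the Matrix Generator for Limiting Directions of Model Proximal Quasi-Newton Methods with Stable Stepsizes on Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia's model proximal quasi-Newton method draws its metric from a continuous matrix generator, and the Kurdyka–Łojasiewicz property gives convergence with upper bounds on the rate. We determine how much more the regularity of the generator can give. We assume that the objective is lower semicontinuous and globally subanalytic near the limit, that the model error is smooth with a quadratic leading term, and that the stepsizes are stable (for instance, constant and small).

Continuity then gives exact rates, and hence lower bounds for every convergent run that is not eventually constant. In the limiting metric, $f(x^k)-f(x^*)\sim a\|x^k-x^*\|^\ell$ for a rational $\ell>1$, and $(\ell,a)$ determines the asymptotics of the error.

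Continuity does not give a limiting direction. Let $\omega$ be a concave modulus of continuity at $x^*$ for the generator and for the curvature of the model error. The directions $(x^k-x^*)/\|x^k-x^*\|$ converge if $\int_0\omega(t)\,dt/t<\infty$. When $\ell<2$, the weaker condition $\int_0\omega(t)\,dt/(t\log(1/t))<\infty$ suffices. Both tests are sharp: for every rational $\ell>1$ and every modulus that fails the corresponding test, we construct a generator with that modulus for which every nonconstant run on $\|x\|^\ell/\ell$ in the plane spirals forever.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{P}$$
with $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ proper and lower semicontinuous (lsc). Model-based methods replace $f$ near a point $\bar x$ by a simpler function $f_{\bar x}$ that agrees with it to first order. Jia [11] combines such models with a variable metric:
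$$x^{k+1}\in\operatorname*{argmin}_x\ f_{x^k}(x)+\frac{\gamma_k}{2}\|x-x^k\|^2_{H(x^k)}.\tag{1.1}$$
The distinctive feature is that no bound is imposed on the metrics. They are instead the values of a *continuous matrix generator* $H$.

The sequential analysis in [11] supposes that the model error $g_{\bar x}=f_{\bar x}-f$ is smooth and satisfies
$$\|\nabla g_{\bar x}(x)\|\le L\|x-\bar x\|.\tag{H2}$$
From the Kurdyka–Łojasiewicz (KL) property at an accumulation point $x^*$, it derives $x^k\to x^*$ and upper bounds on the error in terms of the KL exponent. Related KL analyses of variable metric and model-based methods are [9, 15] and, most recently, [17, 18]. The rates obtained in this way are also upper bounds.

Continuity enters the proofs in [11] only through the local boundedness of $H$. It is therefore natural to ask whether a continuous generator gives more. Does it determine the exact rate of a run? Does it force the iterates to approach $x^*$ from a definite direction?

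For gradient flows of analytic functions, the second question is Thom's gradient conjecture. It was proved by Kurdyka, Mostowski and Parusiński [13] and extended to smooth functions in polynomially bounded o-minimal structures in [14]. Choi and Hung [3] obtained limiting directions and exact rates for evolution equations, by way of analytic gradient flows with perturbations of power size. The Łojasiewicz inequality alone does not suffice, even for convex functions [6].

These results do not apply to (1.1). The objective may be nonsmooth and extended-valued, a step may be as long as the distance to $x^*$, and $H(x^k)$ may converge more slowly than any power of that distance. We know of no published version of the gradient conjecture in this setting, even for $H\equiv\mathrm{Id}$.

## 2 Contributions

The positive results hold under Assumption 4.2. It asks for a globally subanalytic objective, a smooth model error with a quadratic leading term, and stable stepsizes.

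**Exact rates from continuity.** Theorem 4.7 replaces upper bounds by asymptotic equalities. Every convergent run that is not eventually constant is Q-superlinear of an exact order, Q-linear with an explicit ratio, or sublinear with an exact exponent and constant. The formulas depend on a pair $(\ell,a)$, and only finitely many pairs can occur for a given limit and limiting metric.

**The sharp modulus for a limiting direction.** Theorem 4.9 shows that the directions have finite length under an integral test on the modulus. Theorem 5.1 gives a counterexample for every modulus that fails the test. Thus the convergence theorem of [11] cannot be strengthened to directional convergence for all continuous generators, and the missing regularity is identified exactly. A special case is the gradient conjecture for the proximal gradient method with a small constant stepsize on an analytic function plus an lsc semialgebraic one (Corollary 5.2).

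**Old and new ingredients.** The quotient $f/\|x\|^\ell$, the characteristic exponents and the asymptotic critical values come from [13]. In place of differentiation along a trajectory, we compare $x^{k+1}$ with a copy of $x^k$ transported to the sphere through $x^{k+1}$. The transport rests on a property of tame moving sets due to Daniilidis and Drusvyatskiy [5]. The comparison shows that the directions form an inexact proximal sequence on the unit sphere, in whose descent inequality the modulus enters *squared*. This is what makes the sharp test attainable.

## 3 Preliminaries

We write $\|x\|_M=\langle Mx,x\rangle^{1/2}$, $\mathbb S$ for the unit sphere, and $\hat\partial f$ for the regular subdifferential. The letter $C$ denotes positive constants that may change from line to line. For positive sequences, $a_k\sim b_k$ means $a_k/b_k\to1$, and $a_k\asymp b_k$ means $1/C\le a_k/b_k\le C$ for large $k$.

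A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(Kt)\le K\omega(t)$ for $K\ge1$. Every map that is continuous at a point admits a modulus at that point on some neighborhood. We put
$$I_\ell(\omega)=\int_0^{1/2}\frac{\omega(t)}{t}\,dt\quad(\ell\ge2),\qquad I_\ell(\omega)=\int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt\quad(1<\ell<2).$$

*Definable* means globally subanalytic. Semialgebraic functions, restrictions of analytic functions to closed balls, and their sums are definable. We use the following facts [7, 8].

- **(D1)** First-order formulas preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the number of pieces is bounded.
- **(D2)** A definable family of nonempty sets has a definable selection. If finitely many definable functions have limits in $[-\infty,\infty]$ along a sequence in a definable set, they have the same limits along a definable arc in that set.
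- **(D3)** A definable function on $(0,r_0)$ either vanishes near $0$ or equals $br^\beta(1+o(1))$ with $b\ne0$ and $\beta\in\mathbb Q$. In the latter case its derivative is $br^{\beta-1}(\beta+o(1))$. A bounded definable function has derivative $O(r^{\nu-1})$ for some $\nu>0$.
- **(D4)** A definable real function on an open set is $C^1$ on a definable open subset of full measure.

For the rest of this section, $f$ is lsc and definable with $f(0)=0$. The nonsmooth Łojasiewicz inequality [1] gives $\theta\in[\frac12,1)$ such that
$$f(y)^\theta\le\|\xi\|\quad\text{whenever }\xi\in\hat\partial f(y)\text{ and both }\|y\|\text{ and }f(y)>0\text{ are small}.\tag{3.1}$$

The next three propositions are proved in the Appendix. The first two are nonsmooth counterparts of results in [13].

**Proposition 3.1.** *There is a finite set $\Lambda$ of positive rationals with the following property. Let $y^j\to0$, $0<f(y^j)\to0$ and $\xi^j\in\hat\partial f(y^j)$.*

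*(a) One has $f(y^j)\le C\|y^j\|\|\xi^j\|$ for large $j$.*

*(b) If $\|y^j\|\|\xi^j\|\le K\langle\xi^j,y^j\rangle$ for some $K>0$ and all $j$, then for some $\ell\in\Lambda$ a subsequence of $f(y^j)/\|y^j\|^\ell$ has a limit in $(0,\infty)$.*

Fix a rational $\ell>0$. For $y=ru$ with $r>0$ and $u\in\mathbb S$, put
$$F(y)=\frac{f(y)}{r^\ell},\qquad \sigma(y,\xi)=r^{1-\ell}\|\xi-\langle\xi,u\rangle u\|.$$
Let $V_\ell$ be the set of real numbers $a$ for which there are $y^j\to0$ and $\xi^j\in\hat\partial f(y^j)$ with $F(y^j)\to a$ and $\sigma(y^j,\xi^j)\to0$.

**Proposition 3.2.** *The set $V_\ell$ is finite. For each $a\in\mathbb R$ there are $\vartheta\in[\frac12,1)$ and $\kappa>0$ such that*
$$|F(y)-a|^\vartheta\le\sigma(y,\xi)+\|y\|^\kappa$$
*whenever $\xi\in\hat\partial f(y)$ and both $\|y\|>0$ and $|F(y)-a|$ are small.*

**Proposition 3.3 (Transport).** *For each $T>0$ there are $\nu\in(0,1]$ and $r_0>0$ with the following property. Let $r,s\in(0,r_0)$, $u\in\mathbb S$ and $0\le F(ru)\le T$. Then some $u'\in\mathbb S$ satisfies*
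$$\|u'-u\|\le|r^\nu-s^\nu|,\qquad F(su')\le F(ru)+|r^\nu-s^\nu|.\tag{3.2}$$
*Moreover, every $\xi\in\hat\partial f(ru)$ satisfies*
$$|r^{1-\ell}\langle\xi,u\rangle-\ell F(ru)|\le r^\nu(1+r^{1-\ell}\|\xi\|).\tag{3.3}$$

We also record the elementary step of the usual KL argument.

**Lemma 3.4.** *Let $\theta\in[\frac12,1)$, $0\le E'\le E\le1$, $0<\lambda\le K$, $v>0$ and $\lambda v^2\le K(E-E')$. If $E'\le E/2$ or $(E')^\theta\le Kv$, then*
$$\lambda v\le C\big(E^{1-\theta}-(E')^{1-\theta}\big),$$
*where $C$ depends only on $K$ and $\theta$.*

*Proof.* If $E'\le E/2$, then $\lambda v\le K\sqrt E\le KE^{1-\theta}$, while the bracket is at least $(1-2^{\theta-1})E^{1-\theta}$. Otherwise $E^\theta\le2Kv$, so $\lambda v\le2K^2(E-E')E^{-\theta}$. The claim then follows from the concavity of $t^{1-\theta}$. ∎

## 4 Algorithm and Convergence Analysis

### 4.1 Algorithm

**Algorithm 4.1** (Jia [11]). Fix $\tau>1$, $\delta\in(0,\frac12)$, $0<\gamma_{\min}\le\gamma_{\max}$, and a continuous generator with symmetric values $H(x)\succeq\mu\,\mathrm{Id}$, $\mu>0$. Start from $x^0\in\operatorname{dom}f$. While $x^k$ is not stationary:

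1. Pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$.
2. Solve (1.1) with $\gamma_k=\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$ until
$$|f(x^{k+1})-f_{x^k}(x^{k+1})|\le\frac{\delta\gamma_k}{2}\|x^{k+1}-x^k\|_{H(x^k)}^2.$$

The analysis applies to any sequence satisfying (1.1) and the following assumption, whether or not the line search produced it.

**Assumption 4.2.** The sequence $(x^k)\subset\operatorname{dom}f$ satisfies (1.1), converges to $x^*\in\operatorname{dom}f$, and is not eventually constant. There are a closed ball $B$ centered at $x^*$, a modulus $\omega$ and a symmetric matrix $G$ such that the following hold.

(a) The restriction of $f$ to $B$ is definable.

(b) $\|H(x)-H(x^*)\|\le C\omega(\|x-x^*\|)$ on $B$.

(c) For $\bar x\in B\cap\operatorname{dom}f$, one has $f_{\bar x}=f+g_{\bar x}$ on $B$, where $g_{\bar x}$ is $C^1$, $g_{\bar x}(\bar x)=0$, and
$$\|\nabla g_{\bar x}(x)-G(x-\bar x)\|\le C\omega(\|\bar x-x^*\|+\|x-x^*\|)\,\|x-\bar x\|.$$

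(d) The stepsizes are *stable*: there are $M\succ0$ and numbers $c_k\asymp1$ with $\gamma_kH(x^*)+G=c_kM$ for large $k$.

Every continuous generator satisfies (b) for some $\omega$. Condition (c) says that the model error has a quadratic leading term, and it is verified for composite models in Section 5.2.

Under (H2), every trial value $\gamma\ge L/(\delta\mu)$ is accepted, and $\|G\|\le L$. Hence (d) holds in each of two cases:

- $\gamma_k^0\equiv\gamma^0\ge L/(\tau\delta\mu)$. Then $c_k=1$ and $M=\tau\gamma^0H(x^*)+G$.
- $G=0$, with arbitrary $\gamma_k^0$. Then $c_k=\gamma_k$ and $M=H(x^*)$.

Section 5.3 shows that (d) cannot be dropped from the theorem on directions.

**Normalization.** On $B$, the point $x^{k+1}$ minimizes $f+c_kp_k$, where
$$p_k(z)=c_k^{-1}\Big(g_{x^k}(z)+\tfrac{\gamma_k}2\|z-x^k\|_{H(x^k)}^2\Big).$$
In the proofs we change variables so that $x^*=0$, $f(0)=0$ and $M=\mathrm{Id}$. We replace $B$ by a smaller ball in the new variables and set $f=\infty$ outside it.

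By (d), $(\gamma_k)$ is bounded. Thus (b) and (c) give
$$\|\nabla p_k(z)-(z-x^k)\|\le C\omega(\|x^k\|+\|z\|)\|z-x^k\|.\tag{4.1}$$
If $x^k,z,z'\in B$ have norm at most $R$, integration along the segment from $z$ to $z'$ yields
$$\Big|p_k(z')-p_k(z)-\tfrac12\|z'-x^k\|^2+\tfrac12\|z-x^k\|^2\Big|\le C\omega(R)\|z'-z\|\max\{\|z-x^k\|,\|z'-x^k\|\}.\tag{4.2}$$
We write
$$f_k=f(x^k),\qquad r_k=\|x^k\|,\qquad d^k=x^{k+1}-x^k,\qquad \xi^k=-c_k\nabla p_k(x^{k+1}).$$

**Lemma 4.3.** *Under Assumption 4.2, $f_k\to0$. For large $k$, one has $\xi^k\in\hat\partial f(x^{k+1})$ and*
$$0<f_{k+1}\le f_k-\tfrac{c_k}4\|d^k\|^2,\qquad 0<\|d^k\|\le2r_k,\qquad r_k\le Cf_k^{1-\theta}.$$

*Proof.* The inclusion is Fermat's rule. By (4.2), $p_k(x^{k+1})=(\frac12+o(1))\|d^k\|^2$ and $p_k(0)=(\frac12+o(1))r_k^2$. Comparing $x^{k+1}$ with $x^k$ gives the descent inequality. Comparing it with $0$ gives
$$f_{k+1}+c_kp_k(x^{k+1})\le c_kp_k(0).\tag{4.3}$$
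So $\limsup f_k\le0$, and lower semicontinuity implies that $f_k$ eventually decreases to $0$. If $f_k=0$ for a large $k$, the sequence would be eventually constant. Hence $f_k>0$, and (4.3) gives $\|d^k\|\le2r_k$.

By (3.1) and (4.1), $f_{k+1}^\theta\le C\|d^k\|$. Lemma 3.4 with $\lambda=1$ gives $\|d^k\|\le C(f_k^{1-\theta}-f_{k+1}^{1-\theta})$. Summation proves the last claim. ∎

### 4.2 Exact Rate Analysis

We separate each step into an angular and a radial part:
$$u^k=\frac{x^k}{r_k},\quad \alpha_k=\|u^{k+1}-u^k\|,\quad \rho_k=1-\frac{r_{k+1}}{r_k},\quad e_k=\frac{\|d^k\|}{r_k},\quad \zeta^k=\frac{\xi^k}{c_kr_k}.$$
For unit vectors $u,u'$,
$$\|su'-ru\|^2=(r-s)^2+rs\|u'-u\|^2.\tag{4.4}$$
Since $r_{k+1}\le3r_k$, we have $|\rho_k|\le2$ and $e_k\le|\rho_k|+2\alpha_k$.

By (4.1), $\zeta^k$ differs from $-d^k/r_k=u^k-(1-\rho_k)u^{k+1}$ by at most $C\omega(r_k)e_k$. Hence $\|\zeta^k\|\sim e_k$ and
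$$\begin{aligned}\big|\langle\zeta^k,u^{k+1}\rangle-\rho_k+\tfrac12\alpha_k^2\big|&\le C\omega(r_k)e_k,\\ \big\|\zeta^k-\langle\zeta^k,u^{k+1}\rangle u^{k+1}\big\|&\le\alpha_k+C\omega(r_k)e_k.\end{aligned}\tag{4.5}$$
For a rational $\ell>0$, put
$$F_k=\frac{f_k}{r_k^\ell},\qquad\lambda_k=\frac{r_{k+1}^{\ell-1}}{c_kr_k},\qquad\sigma_k=\sigma(x^{k+1},\xi^k).$$
The next result shows that $(u^k)$ behaves like a proximal sequence for $F$ with stepsizes $\lambda_k$.

**Proposition 4.4.** *Let Assumption 4.2 hold, and fix a rational $\ell>0$ and $T>0$. There is $\kappa\in(0,1)$ such that, with $\eta_k=\omega(r_k)+r_k^\kappa$, every large $k$ with $F_k\le T$ satisfies $|\rho_k|\le C(\lambda_k+\alpha_k)$ and*
$$\big|\rho_k-\tfrac12\alpha_k^2-\ell F_{k+1}\lambda_k\big|\le C\eta_k(\lambda_k+\alpha_k),\tag{4.6}$$
$$\sigma_k\le2\alpha_k/\lambda_k+C\eta_k,\tag{4.7}$$
$$F_{k+1}\le F_k-\frac{\alpha_k^2}{4\lambda_k}+C\eta_k^2\lambda_k.\tag{4.8}$$

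*Proof.* Apply Proposition 3.3 with the bound $T'=2^\ell(T+1)$, and put $\kappa=\nu/2$. Write $x=x^k$, $y=x^{k+1}$, $r=r_k$, $s=r_{k+1}$, and drop the index from the other quantities.

*Step 1: $F_{k+1}\le T'$.* If $s\ge r/2$, this follows from $f(y)\le f(x)$. If $s<r/2$, use (3.2) to transport $x$ to a point $z=2su'$ with $\|u'-u\|\le r^\nu$ and $F(z)\le T+1$. By (4.4),
$$\|z-x\|^2-\|y-x\|^2\le-2rs+3s^2+2rs\,r^{2\nu}\le rs\big(-\tfrac12+2r^{2\nu}\big).$$
The right side of (4.2) for this pair is at most $C\omega(r)rs$. So $p(z)<p(y)$ for large $k$. The minimality of $y$ gives $f(y)\le f(z)\le T's^\ell$.

*Step 2: first-order estimates.* We have $\zeta=\lambda s^{1-\ell}\xi$. Apply (3.3) at $y$, multiply by $\lambda$, and use (4.5). This gives
$$\big|\rho-\tfrac12\alpha^2-\ell F_{k+1}\lambda\big|\le C\eta(\lambda+|\rho|+\alpha).$$
Since $\eta\to0$, $\alpha\le2$ and $F_{k+1}\le T'$, we obtain $|\rho|\le C(\lambda+\alpha)$, and then (4.6). The second line of (4.5) now gives $\lambda\sigma\le\alpha+C\eta(\lambda+\alpha)$, which proves (4.7).

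*Step 3: descent.* Put $\beta=r^\nu|\rho|$. Since $|1-t^\nu|\le|1-t|$ for $t\ge0$, we have $|r^\nu-s^\nu|\le\beta$. Transport $x$ to a point $z=su'$ with $\|u'-u\|\le\beta$ and $F(z)\le F_k+\beta$. By (4.4),
$$\|z-x\|^2-\|y-x\|^2\le rs(\beta^2-\alpha^2).$$
Also $\|z-y\|\le s(\alpha+\beta)$, and both $\|z-x\|$ and $\|y-x\|$ are at most $r(|\rho|+2\alpha+2\beta)$.

Divide the inequality $f(y)-f(z)\le c_k(p(z)-p(y))$ by $c_krs=s^\ell/\lambda$, and use (4.2):
$$\lambda(F_{k+1}-F_k)\le\lambda\beta+\tfrac12(\beta^2-\alpha^2)+C\eta(\alpha+\beta)(|\rho|+2\alpha+2\beta).$$
By Step 2, $\beta\le C\eta^2(\lambda+\alpha)$. The right side is therefore at most
$$-\tfrac12\alpha^2+C(\eta\alpha^2+\eta\alpha\lambda+\eta^2\lambda^2).$$
Young's inequality and $\eta\to0$ give (4.8). ∎

**Proposition 4.5.** *Under Assumption 4.2, for every rational $\ell>0$ the sequence $(F_k)$ converges in $[0,\infty]$.*

*Proof.* Otherwise choose $b\notin V_\ell$ strictly between its lower and upper limits. Then $b>0$, and $F_k\le b<F_{k+1}$ for infinitely many $k$.

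Along these indices, (4.8) gives $\alpha_k/\lambda_k\le C\eta_k$, so $\sigma_k\to0$ by (4.7). Since $F_{k+1}>b$, (4.6) shows that $\lambda_k$ is bounded. Then (4.8) gives $F_{k+1}\to b$. Hence $b\in V_\ell$, a contradiction. ∎

**Proposition 4.6.** *Under Assumption 4.2, there is $\ell\in\Lambda\cup\{2\}$ for which $\lim F_k\in(0,\infty)$.*

*Proof.* By Proposition 4.5, $f_k/r_k^2$ has a limit. If it is finite and positive, take $\ell=2$. In the other two cases, by Propositions 3.1(b) and 4.5, it suffices to find $K>0$ such that
$$\|\zeta^k\|\le K\langle\zeta^k,u^{k+1}\rangle\quad\text{for infinitely many }k.\tag{4.9}$$

*Case 1: $f_k/r_k^2\to0$.* We adapt an argument from [13]. The descent inequality gives $e_k\to0$, and (4.4) gives $\alpha_k=O(e_k)$. Suppose that (4.9) fails for every $K$. Then (4.5) yields $\max\{\rho_k,0\}=o(e_k)$. On the other hand, Proposition 3.1(a) gives
$$f_k-f_{k+1}\ge\tfrac18\|d^k\|\|\xi^k\|\ge e_kf_{k+1}/C.$$
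For every integer $N\ge1$ and all large $k$, it follows that
$$\frac{f_k/r_k^N}{f_{k+1}/r_{k+1}^N}\ge(1+e_k/C)(1-\rho_k)^N\ge1.$$
Thus $f_k=O(r_k^N)$ for every $N$. This contradicts $r_k\le Cf_k^{1-\theta}$.

*Case 2: $f_k/r_k^2\to\infty$.* By (4.2) and (4.3), $f_{k+1}\le Cr_kr_{k+1}$. Hence $r_{k+1}/r_k\to0$, so $\rho_k\to1$ and $e_k\to1$. By (4.5), condition (4.9) holds with $K=3$ if $\alpha_k\le1$ infinitely often.

Suppose instead that $\alpha_k>1$ for all large $k$. Cover $\mathbb S$ by finitely many closed spherical caps $U_i$ of diameter at most $\frac12$, and put
$$m_i(s)=\min_{u\in U_i}f(su).$$
By (D1), the ordering of the numbers $m_i(s)$ is the same for all small $s$.

Choose $i_k$ with $u^k\in U_{i_k}$. For $z\in r_{k+1}U_{i_k}$, (4.2) and (4.4) give
$$p_k(z)-p_k(x^{k+1})\le r_kr_{k+1}\big(-\tfrac38+C\omega(r_k)\big)<0,$$
so $f_{k+1}<f(z)$. Consequently
$$m_{i_{k+1}}(r_{k+1})\le f_{k+1}<m_{i_k}(r_{k+1}).$$
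Each step thus moves strictly down a fixed finite ordering, which is impossible. ∎

**Theorem 4.7 (Exact rates).** *Let Assumption 4.2 hold with any modulus, and let $r_k=\|x^k-x^*\|_M$. There are a rational $\ell>1$ and $a>0$ such that*
$$f(x^k)-f(x^*)\sim a\,r_k^\ell,$$
*and the following hold.*

*(i) If $\ell<2$, then $r_{k+1}\sim\big(c_kr_k/(\ell a)\big)^{1/(\ell-1)}$.*

*(ii) If $\ell=2$, then $r_{k+1}\sim\dfrac{c_k}{c_k+2a}\,r_k$.*

*(iii) If $\ell>2$, then $r_k\sim\Big(\ell(\ell-2)a\sum_{j<k}c_j^{-1}\Big)^{-1/(\ell-2)}$.*

*The pair $(\ell,a)$ belongs to a finite set that depends only on $f$, $x^*$ and $M$. If $f$ has KL exponent $\theta$ at $x^*$, then $\ell\le1/(1-\theta)$.*

*Proof.* Take $\ell$ from Proposition 4.6, and let $a=\lim F_k$. Proposition 4.4 now applies to all large $k$. By (4.6), $(\lambda_k)$ is bounded. By (4.8), $D_k:=\alpha_k^2/\lambda_k\to0$. Since $\alpha_k^2=\lambda_kD_k$ and $\alpha_k\le\lambda_k+D_k$, (4.6) becomes
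$$\rho_k=\ell a\lambda_k+o(\lambda_k+D_k),\qquad\text{where}\quad c_k\lambda_k=(1-\rho_k)r_{k+1}^{\ell-2}.\tag{4.10}$$

If $\ell<2$, the second relation gives $\rho_k\to1$, and the first gives $\lambda_k\to1/(\ell a)$. So $r_{k+1}^{\ell-1}\sim c_kr_k/(\ell a)\to0$. This proves $\ell>1$ and (i).

If $\ell=2$, then $\rho_k=2a(1-\rho_k)/c_k+o(1)$, which is (ii).

Let $\ell>2$. Then $\lambda_k\to0$ and $\rho_k\to0$. Put $w_k=r_k^{2-\ell}$, so that $w_k\to\infty$ and $w_k\lambda_k\sim1/c_k$. By (4.10),
$$w_{k+1}-w_k=(\ell-2+o(1))w_k\rho_k=\frac{\ell(\ell-2)a+o(1)}{c_k}+o(w_kD_k).\tag{4.11}$$
By (4.4) and Lemma 4.3, $D_k\le c_k\|d^k\|^2/r_{k+1}^\ell\le C(f_k-f_{k+1})/f_k$. Also $w_k\asymp f_k^{-(\ell-2)/\ell}$. For a fixed large $k_0$, we obtain
$$\sum_{j=k_0}^{k-1}w_jD_j\le C\int_{f_k}^\infty t^{-1-(\ell-2)/\ell}\,dt\le Cw_k.$$
The last terms in (4.11) therefore sum to $o(w_k)$, and (iii) follows.

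These rates show that
$$\lambda_k\asymp1\quad(\ell\le2),\qquad\lambda_k\asymp1/k\quad(\ell>2).\tag{4.12}$$
So $\sum\lambda_k=\infty$, and (4.8) forces $\alpha_k/\lambda_k\to0$ along a subsequence. By (4.7), $a\in V_\ell$, which proves the finiteness claim.

Along the same subsequence, $r_{k+1}^{1-\ell}\|\xi^k\|=\|\zeta^k\|/\lambda_k$ is bounded. The KL inequality with exponent $\theta$ then gives $r_{k+1}^{\ell\theta}\le Cr_{k+1}^{\ell-1}$. Hence $\ell-1\le\ell\theta$. ∎

For KL exponent $\frac12$, the iterates therefore converge at least Q-linearly in $\|\cdot\|_M$ under Assumption 4.2. The bound in [11] is R-linear.

### 4.3 Directional Convergence Analysis

From now on, $(\ell,a)$ is the pair given by Theorem 4.7.

**Lemma 4.8.** *Under Assumption 4.2, for every modulus $\tilde\omega$, the series $\sum_k\lambda_k\tilde\omega(r_k)$ converges if and only if $I_\ell(\tilde\omega)<\infty$.*

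*Proof.* We use (4.12) and Theorem 4.7.

- If $\ell>2$, the terms are comparable to $k^{-1}\tilde\omega(k^{-1/(\ell-2)})$.
- If $\ell=2$, they lie, up to constants, between $\tilde\omega(b^{-k})$ for two values of $b>1$.
- If $\ell<2$, then $\log r_{k+1}/\log r_k\to1/(\ell-1)>1$. The terms lie, up to constants, between $\tilde\omega(\exp(-b^k))$ for two values of $b>1$.

Each comparison series has nonincreasing terms. Apply the integral test and take the argument of $\tilde\omega$ as the new variable. In every case, and for every $b>1$, the resulting integral converges exactly when $I_\ell(\tilde\omega)$ does. ∎

**Theorem 4.9 (Limiting direction).** *Let Assumption 4.2 hold with $I_\ell(\omega)<\infty$. Then the sequence $(x^k-x^*)/\|x^k-x^*\|$, defined for large $k$, has finite length and hence converges. In particular, $\int_0^{1/2}\omega(t)\,dt/t<\infty$ suffices for every $\ell$.*

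*Proof.* The change of variables induces a Lipschitz map between unit spheres, so it suffices to prove $\sum\alpha_k<\infty$.

The sequence $\bar r_k=f_k^{1/\ell}$ is decreasing, and $\bar r_k\asymp r_k$. Put
$$\bar\eta_k=C_1\big(\omega(\bar r_k)+\bar r_k^\kappa\big),$$
with $C_1$ large and $\kappa>0$ small. This sequence is nonincreasing, and $\sum\lambda_k\bar\eta_k<\infty$ by Lemma 4.8.

Let $v_k=\alpha_k/\lambda_k+\bar\eta_k$. Propositions 3.2 and 4.4 give, for all $k\ge k_0$,
$$F_{k+1}\le F_k-\frac{\alpha_k^2}{4\lambda_k}+\lambda_k\bar\eta_k^2,\qquad|F_{k+1}-a|^\vartheta\le2v_k.\tag{4.13}$$

As in the theory of asymptotically autonomous gradient systems [2, 10], we add the tail of the errors to the energy:
$$S_k=\sum_{j\ge k}\lambda_j\bar\eta_j^2,\qquad E_k=F_k-a+2S_k.$$
Then $E_k\to0$ and
$$E_k-E_{k+1}\ge\frac{\alpha_k^2}{4\lambda_k}+\lambda_k\bar\eta_k^2\ge\tfrac15\lambda_kv_k^2.\tag{4.14}$$
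After increasing $k_0$, we have $0<E_k\le1$. Since $\alpha_k\le\lambda_kv_k$, it remains to sum $\lambda_kv_k$.

First consider the indices with $E_{k+1}\le E_k/2$ or $F_{k+1}-a\ge E_{k+1}/2$. In the second case, (4.13) gives $E_{k+1}^\vartheta\le4v_k$. In both cases Lemma 3.4 yields
$$\lambda_kv_k\le C(E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}),$$
so these indices contribute a finite sum.

Every remaining index satisfies $E_k<2E_{k+1}<8S_{k+1}$. Define $\psi(t)=1/\bar\eta_j$ for $S_{j+1}<t\le S_j$ and $j\ge k_0$. Then
$$\int_0^{S_{k_0}}\psi(t)\,dt=\sum_{j\ge k_0}\lambda_j\bar\eta_j<\infty.$$
Because $(\bar\eta_j)$ is nonincreasing, $\psi\ge1/\bar\eta_k\ge1/v_k$ on $(0,S_k]$. For a remaining index, (4.14) thus gives
$$\lambda_kv_k\le\frac{5(E_k-E_{k+1})}{v_k}\le40\int_{E_{k+1}/8}^{E_k/8}\psi(t)\,dt.$$
These intervals do not overlap, so this sum is finite as well. ∎

## 5 Examples

### 5.1 Generators that make every run spiral

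It is classical that a logarithmically small perturbation can turn a linear node into a focus; see [4, Chapter 15]. We realize this effect through a symmetric metric, for every modulus not covered by Theorem 4.9.

**Theorem 5.1 (Sharpness).** *Let $\ell>1$ be rational, and let $\omega$ be a modulus with $I_\ell(\omega)=\infty$. There is a generator on $\mathbb R^2$ with*
$$\tfrac34\mathrm{Id}\preceq H(x)\preceq\tfrac54\mathrm{Id},\qquad\|H(x)-H(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y,$$
*that has the following property. Apply Algorithm 4.1 to $f(x)=\|x\|^\ell/\ell$ with the exact model $f_{\bar x}=f$, any line search parameters, and any $x^0\ne0$. Then Assumption 4.2 holds with $x^*=0$, and every unit vector is an accumulation point of $x^k/\|x^k\|$.*

*For $\ell=2$, the same holds for the linear model $f_{\bar x}(x)=f(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle$.*

*Proof.* Put $\varepsilon=\frac14\min\{\omega,1\}$, which is again a modulus. For a unit vector $u$, let $u^\perp$ be its counterclockwise rotation by a right angle, and let $J(u)=u(u^\perp)^T+u^\perp u^T$. Define
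$$H(0)=\mathrm{Id},\qquad H(ru)=\mathrm{Id}-\varepsilon(r)J(u).$$
The eigenvalues of $J(u)$ are $\pm1$, which gives the spectral bounds.

Let $x=ru$ and $y=su'$ with $0<s\le r$. Write $t=\|x-y\|$, and let $\phi$ be the angle between $u$ and $u'$. Then
$$\|J(u)-J(u')\|=2|\sin\phi|\le2\min\{1,t/s\}.$$
By the concavity of $\varepsilon$,
$$\|H(x)-H(y)\|\le\varepsilon(r)-\varepsilon(s)+2\varepsilon(s)\min\{1,t/s\}\le3\varepsilon(t)\le\omega(t).$$
The case $y=0$ is immediate.

*The exact model.* The first trial is always accepted, so $\gamma_k\asymp1$. The optimality condition is $\nabla f(x^{k+1})=-\gamma_kH(x^k)d^k$. It shows that $x^{k+1}\neq0$ whenever $x^k\ne0$. Descent gives $d^k\to0$, hence $\nabla f(x^{k+1})\to0$ and $x^k\to0$. So Assumption 4.2 holds with $G=0$, $M=\mathrm{Id}$ and $c_k=\gamma_k$, and the exponent of the run is $\ell$.

Put $b_k=r_{k+1}^{\ell-2}/\gamma_k$ and $\varepsilon_k=\varepsilon(r_k)$. The optimality condition reads $(H(x^k)+b_k\mathrm{Id})x^{k+1}=H(x^k)x^k$. Its solution is
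$$x^{k+1}=\frac{r_k}{(1+b_k)^2-\varepsilon_k^2}\Big((1+b_k-\varepsilon_k^2)\,u^k-b_k\varepsilon_k\,(u^k)^\perp\Big).$$
Thus $r_{k+1}/r_k\asymp1/(1+b_k)$, and $\lambda_k=b_kr_{k+1}/r_k\asymp b_k/(1+b_k)$. Every step turns the direction clockwise by
$$\phi_k=\arctan\frac{b_k\varepsilon_k}{1+b_k-\varepsilon_k^2}\asymp\lambda_k\omega(r_k).$$
We have $\phi_k\to0$, and $\sum\phi_k=\infty$ by Lemma 4.8. The directions therefore accumulate at every point of the circle.

*The linear model for $\ell=2$.* Here $x^{k+1}=x^k-\gamma_k^{-1}H(x^k)^{-1}x^k$, that is,
$$x^{k+1}=r_k\big((1-\beta_k)u^k-\beta_k\varepsilon_k(u^k)^\perp\big),\qquad\beta_k=\frac1{\gamma_k(1-\varepsilon_k^2)}.$$
Acceptance implies $1/\gamma_k\le\delta(1+\varepsilon_k)$. Hence $\gamma_k\ge\frac85$ and $\beta_k\le\frac23$. Every trial value of at least $4/(3\delta)$ is accepted, so $(\gamma_k)$ is bounded and $\beta_k\ge\underline\beta>0$. It follows that
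$$\tfrac13\le r_{k+1}/r_k\le1-\tfrac34\underline\beta.$$
Assumption 4.2 holds with $G=-\mathrm{Id}$, $M=\mathrm{Id}$ and $c_k=\gamma_k-1$. The clockwise turning angles are comparable to $\omega(r_k)$, and we conclude as before. ∎

For example, let $\omega(t)=1/\log(1/t)$ near $0$. Under Assumption 4.2 with this modulus, every superlinearly convergent run has a limiting direction, while linearly and sublinearly convergent runs can spiral.

With this modulus and the linear model above, $\varepsilon_k\asymp\phi_k\asymp1/k$, and
$$\|H(x^{k+1})-H(x^k)\|\le\varepsilon_k-\varepsilon_{k+1}+2\varepsilon_k\phi_k.$$
The right side is summable. So finite total variation of the metrics cannot replace the integral test.

### 5.2 Composite problems

Let $f=q+h\circ A$, with $q$ lsc and $h,A$ of class $C^2$. The basic models in [11, Section 5] keep $q$ and linearize either $A$ or $h$. In both cases $g_{\bar x}$ and $\nabla g_{\bar x}$ vanish at $\bar x$, and $\nabla^2g_{\bar x}(x)$ is jointly continuous in $(\bar x,x)$.

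Integrating this Hessian from $\bar x$ to $x$ gives Assumption 4.2(c) with $G=\nabla^2g_{x^*}(x^*)$. If $h$ and $A$ are $C^3$, one may take $\omega(t)=t$. The projected Hessian generator used in the experiments of [11] is then locally Lipschitz as well. Thus Theorems 4.7 and 4.9 both apply when $f$ is definable near $x^*$ and the stepsizes are stable.

Taking $A$ and $H$ to be the identity gives the following special case.

**Corollary 5.2.** *Let $h$ be real analytic, let $q$ be proper, lsc and semialgebraic, and let $\gamma>0$. Suppose that*
$$x^{k+1}\in\operatorname{prox}_{q/\gamma}\big(x^k-\nabla h(x^k)/\gamma\big)$$
*converges to $x^*\in\operatorname{dom}q$ and is not eventually constant. If $\gamma\,\mathrm{Id}\succ\nabla^2h(x^*)$, then $(x^k-x^*)/\|x^k-x^*\|$ has finite length. Theorem 4.7 holds with $M=\gamma\,\mathrm{Id}-\nabla^2h(x^*)$ and $c_k=1$.*

### 5.3 Unstable stepsizes

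Theorem 4.9 needs both requirements in Assumption 4.2(d), even for quadratics with $H\equiv\mathrm{Id}$.

*Positive definiteness.* This is the familiar zigzag of the gradient method; compare [16, Section 3.3]. Take $f(x)=\frac12(x_1^2+Kx_2^2)$ and the linear model. Let the first trial value be $\gamma=(K+1)/2$, with $K$ so large that $\delta\gamma>1$.

A step multiplies the two coordinates by $\frac{K-1}{K+1}$ and $-\frac{K-1}{K+1}$, so $|x_2/x_1|$ is preserved. The acceptance test is $d_1^2+Kd_2^2\le\delta\gamma\|d\|^2$. It holds at every step if $|x_2^0/x_1^0|$ is small. If this ratio is also positive, the direction alternates between two values. Here $\gamma\,\mathrm{Id}+G$ is constant but indefinite.

*Proportionality.* Take $f(x)=\frac12\langle Qx,x\rangle$ and $g_{\bar x}(x)=\frac12\langle G(x-\bar x),x-\bar x\rangle$, where $Q\succ0$ and $G$ have no common eigenvector. Choose two distinct values of $\gamma$, both so large that they are always accepted and $M_\gamma=\gamma\,\mathrm{Id}+G\succ0$.

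A step applies the matrix $(\mathrm{Id}+M_\gamma^{-1}Q)^{-1}$, which is diagonalizable with eigenvalues in $(0,1)$. For fixed $\gamma$, the direction therefore tends to an eigenvector of $Q^{-1}M_\gamma$. A common eigenvector for the two values of $\gamma$ would be an eigenvector of both $Q$ and $G$. Alternating sufficiently long blocks of the two values thus gives a run that converges to $0$ without a limiting direction.

## 6 Conclusion

We considered globally subanalytic objectives, smooth model errors with a quadratic leading term, and stable stepsizes. In this setting, continuity of the generator determines the exact rate of every convergent run that is not eventually constant. A guarantee of a limiting direction requires exactly the Dini condition for linearly and sublinearly convergent runs, and a condition weaker by one logarithm for superlinearly convergent runs.

Nonsmooth model errors are not covered. We also leave open whether some form of the exact rates survives under unrestricted backtracking, where the limiting direction can fail to exist.

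## 7 Appendix

We use the following consequence of the definition of $\hat\partial f$. If $y(\cdot)$ and $f\circ y$ are differentiable at $t$ and $\xi\in\hat\partial f(y(t))$, then
$$(f\circ y)'(t)=\langle\xi,\dot y(t)\rangle.\tag{7.1}$$

*Proof of Proposition 3.1.* Consider a definable arc $(y,\xi)$ in the graph of $\hat\partial f$ with $y\to0$ and $0<f(y)\to0$. Parametrize it as $y(r)=ru(r)$ with $u(r)\in\mathbb S$. By (D3), $r\dot u(r)\to0$ and $f(y(r))\sim br^\ell$, where $b>0$ and $\ell$ is a positive rational. By (7.1),
$$\langle\xi,y\rangle+o(\|y\|\|\xi\|)=(\ell+o(1))f(y).\tag{7.2}$$
So $\|y\|\|\xi\|/f(y)$ cannot tend to $0$ along such an arc. With (D2), this proves (a).

Let $W_K$ be the part of the graph on which $f(y)>0$ and $\|y\|\|\xi\|\le K\langle\xi,y\rangle$. Along an arc in $W_K$, (7.2) gives $\langle\xi,y\rangle/f(y)\to\ell$. By (D2), every limit in $[0,\infty]$ of this quotient, along a sequence in some $W_K$ with $(y,f(y))\to0$, is a positive rational. The set $\Lambda$ of these limits is definable and countable, hence finite.

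Given a sequence as in (b), pass to a subsequence on which the quotient tends to some $\ell\in\Lambda$ and $f(y^j)/\|y^j\|^\ell\to a\in[0,\infty]$. By (D2), an arc in $W_K$ has the same two limits. Its exponent must be $\ell$, so $a=b\in(0,\infty)$. ∎

*Proof of Proposition 3.2.* We apply Kurdyka's talweg argument [12] on all spheres at once. Put
$$m_r(t)=\inf\{\sigma(y,\xi):\|y\|=r,\ F(y)=t,\ \xi\in\hat\partial f(y)\}\in[0,\infty].$$
For $\varepsilon>0$ and $m_r(t)<\infty$, select definably a unit vector $u=u_{r,\varepsilon}(t)$ such that $F(ru)=t$ and $\sigma(ru,\xi)<m_r(t)+\varepsilon$ for some $\xi\in\hat\partial f(ru)$.

By (D1), $u_{r,\varepsilon}$ has a bounded number of $C^1$ pieces with monotone coordinates. Their total length is therefore at most a constant $C_0$ independent of $r$ and $\varepsilon$. Differentiate $f(ru(t))=tr^\ell$, using (7.1) and $\dot u\perp u$. This gives $1\le(m_r(t)+\varepsilon)\|\dot u(t)\|$. Integrating and letting $\varepsilon\downarrow0$ yields
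$$\int_{\mathbb R}\frac{dt}{m_r(t)}\le C_0.\tag{7.3}$$

The set $Z_{r,\varepsilon}=\{t:m_r(t)<\varepsilon\}$ thus has measure at most $C_0\varepsilon$. It has at most $N$ components, with $N$ independent of $r$ and $\varepsilon$. If $a\in V_\ell$, then $\operatorname{dist}(a,Z_{r,\varepsilon})<\varepsilon$ for arbitrarily small $r$, and hence for all small $r$ by (D1). So among any $N+1$ points of $V_\ell$, two are within $(C_0+2)\varepsilon$ of each other. Since $\varepsilon$ is arbitrary, $V_\ell$ has at most $N$ points.

Now fix $a$, and let $m(t)=\lim_{r\downarrow0}\min\{1,m_r(a+t)\}$. The limit exists and is definable by (D1). By (7.3) and Fatou's lemma, $1/m$ is integrable on $[-1,1]$. So (D3) gives a rational $\vartheta\in[\frac12,1)$ with $m(t)>|t|^\vartheta$ for small $t\neq0$.

For such $t$, the definable function
$$R(t)=\sup\{R\in(0,1]:m_r(a+t)>|t|^\vartheta\text{ for all }0<r<R\}$$
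is positive. By (D3), $R(t)\ge|t|^{N'}$ for some $N'\ge1$ and all small $t\ne0$.

Finally, let $t=F(y)-a$ be small and nonzero. If $\|y\|<R(t)$, then $|t|^\vartheta<\sigma(y,\xi)$. Otherwise $|t|^\vartheta\le\|y\|^{\vartheta/N'}$. ∎

*Proof of Proposition 3.3.* The estimate on moving sets below is a form of the desingularization result in [5]. We give a direct proof.

The sets
$$\Gamma_r=\{(u,t)\in\mathbb S\times[0,T]:F(ru)\le t\}$$
are compact. By (D1), they are either empty for all small $r$, in which case there is nothing to prove, or nonempty for all small $r$. Let $Q$ be an open ball containing $\mathbb S\times[0,T]$, and put $\Delta(r,z)=\operatorname{dist}(z,\Gamma_r)$ for $z\in Q$. This function is bounded, definable and $1$-Lipschitz in $z$.

By (D4), $\Delta$ is $C^1$ on a definable open set $U$ of full measure. By Fubini's theorem and (D1), the slice $U_r$ is dense in $Q$ for all small $r$. Put
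$$P(r)=\sup_{z\in U_r}|\partial_r\Delta(r,z)|.$$
Select definably $z(r)\in U_r$ with $|\partial_r\Delta(r,z(r))|\ge\min\{P(r)/2,1/r\}$. By (D3), for some $\nu\in(0,\frac12]$,
$$|\partial_r\Delta(r,z(r))|\le\Big|\frac{d}{dr}\Delta(r,z(r))\Big|+\|\dot z(r)\|=O(r^{2\nu-1}).$$
Hence $P(r)\le\nu r^{\nu-1}$ for small $r$.

For each small $r$, the function $\Delta(\cdot,z)$ is continuous at $r$ when $z\in U_r$. By density and the Lipschitz bound, it is continuous at $r$ for every $z\in Q$. For almost every $z$, only finitely many points $(r,z)$ lie outside $U$, again by Fubini's theorem and (D1). Integration therefore gives
$$|\Delta(r,z)-\Delta(s,z)|\le|r^\nu-s^\nu|$$
for almost every $z$, and then for every $z$. Take $z=(u,F(ru))\in\Gamma_r$. A nearest point $(u',t')\in\Gamma_s$ satisfies (3.2).

For (3.3), insert the points $su'$ into the definition of $\xi\in\hat\partial f(ru)$. As $s\to r$, we have $\|su'-ru\|=O(|s-r|)$ and
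$$(s-r)\langle\xi,u\rangle\le(s^\ell-r^\ell)F(ru)+(s^\ell+s\|\xi\|)|r^\nu-s^\nu|+o(|s-r|).$$
Divide by $|s-r|$, let $s\to r$ from each side, and multiply by $r^{1-\ell}$. ∎
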